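# Scheduling Without Storing the Rate: Sharp Memory Bounds for Queue-Blind Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a scheduler must remember if it sees packet arrivals but neither the backlogs nor the arrival rates. The network is single-hop, with $n$ queues, a fixed set of 0/1 schedules, and 0/1 arrivals that are i.i.d. over time. The scheduler is a randomized, time-invariant state machine. A policy that stores a sufficient service rate pays $\log_2(1/\varepsilon)$ bits per dimension at load $1-\varepsilon$, which is $(N-1)^2$ times over in an $N\times N$ cross-bar switch. We show that it is enough to pay once. In every network, $\log_2(1/\varepsilon)+O(n\log n)$ bits suffice for stability. For a fixed network, $(1+o(1))\log_2(1/\varepsilon)$ bits suffice for mean backlog $O(1/\varepsilon)$. Conversely, $\log_2(1/\varepsilon)-O(1)$ bits are necessary under a geometric condition that holds whenever four links interfere as a path. We also show that a cross-bar with $N\ge3$ needs $\Theta(N\log N+\log(1/\varepsilon))$ bits, and we characterize the conflict graphs on which finite memory is throughput optimal.

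## I. Introduction

A scheduler does not have to look at the queues to keep them stable. Promponas et al. [1] proposed to "schedule as you learn" (SYL): use the arrivals to learn a service rate above the arrival rate, and draw schedules with that mean. This frees the schedule from the backlogs, but it moves state into the scheduler. Where max-weight [2] reads $n$ backlogs, SYL maintains $n$ estimates, and their precision must grow with the load. How much of this information is needed?

Two toy networks show that the answer depends on the constraints. In the first, two queues share a server. In each slot we probe a random queue, and we move the server there if a packet has just arrived. Queue $i$ then receives a fraction $\lambda_i/(\lambda_1+\lambda_2)$ of the slots, so one bit of memory is throughput optimal.

In the second, four links lie on a path and neighbors interfere. Suppose that $\lambda_1+\lambda_2=\lambda_3+\lambda_4=1-\varepsilon$. Then the schedule $\{1,4\}$ must be used with frequency $1-\lambda_2-\lambda_3$, up to $O(\varepsilon)$. Storing a rate for such traffic takes order $\varepsilon^{-2}$ states. We will see that order $\varepsilon^{-1}$ states are necessary and sufficient.

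The exponent one turns out to be independent of the size of the network. For single-hop networks with static connectivity and i.i.d. 0/1 arrivals, our contributions are:

- **The memory needed for stability.** At load $1-\varepsilon$, every network can be stabilized with $O(1/\varepsilon)$ states (Theorem 1). This is optimal under Assumption 1, which covers every network containing the path above (Theorem 2).
- **Order-optimal backlog with nearly the same memory.** We give a throughput-optimal scheduler whose $n$ feedback loops share the digits of one counter. A version with $O(\varepsilon^{-1}\log^{2n}(1/\varepsilon))$ states has mean backlog $O(1/\varepsilon)$ (Theorem 3). The constants in Theorems 1–3 depend on the network.
- **Cross-bars and conflict graphs.** We determine the number of bits for cross-bars with $N\ge 3$ ports up to absolute constant factors (Theorem 4). For conflict graphs, we determine which need $O(1)$ bits and which need $\Theta(\log(1/\varepsilon))$ bits (Theorem 5).

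Sec. II reviews earlier work, Sec. III collects tools, and Sec. IV defines the model. Sec. V gives the algorithms, their guarantees, and their limitations. Sec. VI treats the two applications and Sec. VII concludes. Proofs are deferred to the Appendix.

## II. Background and Related Work

Max-weight is throughput optimal [2]. Its mean backlog is $O(1/\varepsilon)$, and no policy improves on this order for all arrival laws unless all queues can be served at once [3]. A scheduler that cannot see the queues may simulate them, or learn a rate as in [1]. Both methods keep a separate high-precision number for each queue.

Memory has been studied in other queueing models. Xu and Zhong [4] show that memory at the decision maker can compensate for observing the system through a noisy channel. Gamarnik, Tsitsiklis and Zubeldia [5] study the memory and messages needed to dispatch jobs to heterogeneous servers. We are not aware of earlier matching bounds on the memory of a constrained scheduler as a function of the load.

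Our notion of memory comes from finite-state inference [6], [7], [8]. In particular, Leighton and Rivest [7] used the Markov chain tree theorem to prove memory lower bounds, as we do.

Technically, the closest work is that of Niazadeh, Paes Leme and Schneider [9] on Bernoulli factories. Given coins whose biases form a point of a polytope, they seek a random vertex with exactly that mean. They prove that this is possible precisely for affine sections of the cube. Theorem 2 is a quantitative version of their impossibility argument, and Theorem 4 uses their identity for matchings. Theorems 1 and 3 work on capacity regions that admit no exact factory, and they control the memory.

We also borrow the Bernoulli race [10], the use of random walks to simulate linear functions of a coin [11], randomized counting [12], and dependent rounding [13].

## III. Preliminaries

### A. Notation

We write $\mathbf 1$ for the all-ones vector, $\preceq$ for the componentwise order, and $\log$ for $\log_2$. Superscripts select coordinates of indexed vectors. The letters $c,C$ denote positive constants that depend only on the network and may change from line to line.

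The arrivals $A_k\in\{0,1\}^n$ are i.i.d. over slots $k=1,2,\dots$, with mean $\lambda$. Coordinates of the same $A_k$ may be dependent.

### B. Strong stability

The *mean backlog* of a queue $q_k$ is $\limsup_k\frac1k\sum_{t\le k}\mathbf E[q_t]$. A system is *strongly stable* if all its mean backlogs are finite. We use a standard variant of Kingman's drift bound.

**Proposition 1.** *Let $0\le q_{k+1}\le[q_k+Z_k]^+$, with $q_1\ge 0$ and $\mathbf E[q_1^2]<\infty$. Let $\Gamma_k$ be determined by the past $\mathcal F_k$, with $|\Gamma_k|\le H$. Suppose that $D_k=Z_k+\Gamma_{k+1}-\Gamma_k$ satisfies $\mathbf E[D_k\mid\mathcal F_k]\le-\delta<0$ and $\mathbf E[D_k^2]\le\nu$. Then the mean backlog is at most $\nu/(2\delta)+2H$.*

### C. Random-walk tests and coins

Let $\varphi(\lambda)=c_0+\sum_ic_i\lambda_i$ be a known affine function, and let $M\ge2(|c_0|+n\max_{i\ge1}|c_i|)$. A *sample* of $\varphi$ takes one slot. We pick $i$ uniformly, read $A_k^i$, and output $\pm1$ with conditional mean $(c_0+nc_iA_k^i)/M$. Successive samples are independent, with mean
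$$\vartheta=\varphi(\lambda)/M\in[-\tfrac12,\tfrac12].$$

For an integer $L\ge2$, we define two procedures. Each adds samples to a counter that starts at zero.

- $\mathrm{Test}_L(\varphi)$ succeeds on reaching $L$ and fails on reaching $-L$.
- $\mathrm{Coin}_L(\varphi)$ succeeds on reaching $L$ and fails as soon as a step ends at a value $\le0$.

**Lemma 1.**

*(a) If $\vartheta\ge0$, the test fails with probability at most $\min\{\frac12,e^{-2L|\vartheta|}\}$. If $\vartheta\le0$, the same bound holds for its success.*

*(b) The coin succeeds with a probability $p(\vartheta)$ satisfying $\vartheta^+\le p(\vartheta)\le\vartheta^++1/(2L)$.*

*(c) The duration of either procedure has second moment at most $32L^4$.*

## IV. Problem Formulation

The queues start from a fixed vector and follow
$$Q_{k+1}=[Q_k+A_k-S_k]^+,\qquad S_k\in\mathcal S\subseteq\{0,1\}^n .$$
The set $\mathcal S$ contains the unit vectors and is closed under changing ones to zeros. The capacity region is $\Lambda=\mathrm{conv}(\mathcal S)$. The *gap* $\varepsilon(\lambda)$ is the largest $\varepsilon\le1$ with $\lambda\in(1-\varepsilon)\Lambda$. A policy is *throughput optimal* if it is strongly stable whenever the gap is positive.

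A *queue-blind scheduler* has an internal state $U_k$, with $U_1$ fixed. It draws $S_k$ from a distribution that depends only on $U_k$, and $U_{k+1}$ from one that depends only on $(U_k,A_k)$. These distributions do not depend on $k$, so any clock is part of the state. A scheduler with $K$ states uses $\log K$ bits. We study
$$K(\varepsilon)=\text{the fewest states of one scheduler that is strongly stable for all arrival laws with }\lambda\in(1-\varepsilon)\Lambda,$$
for $0<\varepsilon\le\frac12$.

The state of a finite scheduler is a Markov chain. Each recurrent class has a stationary service rate $\mu\in\Lambda$, and two standard facts hold.

- **(F1)** If there is one recurrent class and $\mu_i>\lambda_i$, then queue $i$ has finite mean backlog. Indeed, Proposition 1 applies with a solution of the Poisson equation $\mathbf E[\Gamma_{k+1}-\Gamma_k\mid U_k]=\mathbf E[S_k^i\mid U_k]-\mu_i$.
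- **(F2)** Strong stability forces $\mu\succeq\lambda$ in every reachable recurrent class. Otherwise some backlog grows linearly with positive probability.

Let $\Lambda_I$ consist of the points of $\Lambda$ supported on a set $I$ of queues. Write $\mu_I$ for $\mu$ with its other coordinates set to zero. An *efficient face* is the set $P$ of maximizers of $\langle w,x\rangle$ over some $\Lambda_I$, where $w_i>0$ for all $i\in I$.

### A. The rate is stored

Say that a scheduler *stores a rate* if, for every $\lambda\in(1-\varepsilon)\Lambda$, it has a state whose mean schedule dominates $\lambda$. A finite implementation of SYL must do this if it is to hold the rate it is learning.

**Proposition 2.** *Let $P\subseteq\Lambda_I$ be an efficient face. If $x\in P$, $\mu\in\Lambda$ and $\mu\succeq(1-\varepsilon)x$, then $\|\mu_I-x\|_\infty\le C\varepsilon$. Consequently, storing a rate takes at least $c\,\varepsilon^{-\dim P}$ states.*

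In an $N\times N$ cross-bar, the doubly stochastic matrices form an efficient face of dimension $(N-1)^2$.

### B. The rate is not stored

By (F1), only the average over states has to dominate $\lambda$. What limits a small scheduler is that this average cannot change quickly with $\lambda$.

**Lemma 2.** *Fix a scheduler with $K$ states and a set $I$. Let the arrivals be independent across queues, with $\lambda_i=1/(1+e^{-y_i})$ on $I$ and $\lambda_i=0$ elsewhere. The reachable recurrent classes do not depend on the logits $y\in\mathbf R^I$. Fix one, and let $f(y)$ be the stationary mean of a nonnegative function of the state. Then, in every direction $v$,*
$$|\partial_vf|\le K\|v\|_1\,f,\qquad|\partial_v^2f|\le K^2\|v\|_1^2\,f .$$

The next condition forces a quick change. We need it only for Theorem 2.

**Assumption 1.** Some efficient face $P$ satisfies $P\ne\mathrm{aff}(P)\cap[0,1]^n$.

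**Example 1.** For the four-link path, $w=\mathbf 1$ gives
$$P=\{x\succeq0:\ x_1+x_2=x_3+x_4=1,\ x_2+x_3\le1\}.$$
The point $(0,1,1,0)$ lies in $\mathrm{aff}(P)$ but not in $P$. So Assumption 1 holds for every conflict graph with an induced four-vertex path. This includes every cross-bar with $N\ge3$, through the flows $(1,1),(1,2),(2,2),(2,3)$.

## V. Main Results

Fix a triangulation of $\Lambda$ with vertices in $\mathcal S$. A full-dimensional simplex $\sigma$ has vertices $v_{\sigma,0},\dots,v_{\sigma,n}$. Its barycentric coordinates $\beta_{\sigma,j}$ are affine functions on all of $\mathbf R^n$, with
$$\sum_j\beta_{\sigma,j}(x)=1,\qquad\sum_j\beta_{\sigma,j}(x)\,v_{\sigma,j}=x .$$
Inside $\sigma$, they are the probabilities of a randomized policy with rate $x$. Because they are affine, we can sample them without knowing $\lambda$.

### A. Stability

Put $\varphi_{\sigma,j}(\lambda)=\beta_{\sigma,j}(\lambda+\frac\varepsilon n\mathbf 1)$.

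> **Algorithm 1 (simplex race).** Keep a current schedule, initially $0$, and use it in every slot. Repeat the following round.
>
> 1. Pick a simplex $\sigma$ and an index $j\in\{0,\dots,n\}$ uniformly.
> 2. Run $\mathrm{Test}_L(\varphi_{\sigma,0}),\dots,\mathrm{Test}_L(\varphi_{\sigma,n})$ and $\mathrm{Coin}_L(\varphi_{\sigma,j})$ one after another, on the same counter.
> 3. If all of them succeed, make $v_{\sigma,j}$ the current schedule.

The tests may well accept a wrong simplex. However, they are unlikely to accept one whose coordinates are much below $-M/L$, so the resulting error in the rate is only $O(1/L)$.

**Theorem 1.** *For every network, Algorithm 1 with suitable $M$ and $L$ gives*
$$\log K(\varepsilon)\le\log(1/\varepsilon)+O(n\log 2n),$$
*where the implied constant is absolute.*

**Theorem 2.** *Under Assumption 1, $K(\varepsilon)\ge c/\varepsilon$. This holds even if stability is required only for arrivals that are independent across queues. Hence $K(\varepsilon)=\Theta(1/\varepsilon)$ for every such network.*

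### B. Backlog

Algorithm 1 can hold one schedule for order $\varepsilon^{-2}$ slots. To obtain backlog $O(1/\varepsilon)$, we instead regulate all the barycentric weights at once.

The idea is that a weight of size $1/h$ needs correcting only about every $h^2$ slots. Rounding its accumulated error to a multiple of $h$ at that frequency adds only $O(1)$ variance per slot. After the rounding, its low-order digits are empty and can be lent to another weight.

**Charts.** Let $\kappa=8(n+1)$. A *chart* of level $m$, with precision $\eta=2^{-m}$, consists of:

- a simplex of the triangulation, with an ordering $v_0,\dots,v_n$ of its vertices;
- powers of two $1=h_0\le h_1\le\dots\le h_n\le2\kappa/\eta$;
- integers $a_1,\dots,a_n\in[\kappa,2\kappa]$ with $\sum_{j=1}^n(a_j+3)/h_j\le1$.

There are at most $Cm^n$ charts of level $m$. The *target weights* of a chart are the affine functions
$$\theta_j=\beta_j\big(\lambda+(n+1)\eta\mathbf 1\big)+\eta,\qquad j=1,\dots,n .$$
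Since $v_j-v_0\succeq-\mathbf 1$, they satisfy
$$v_0+\sum_{j=1}^n\theta_j(v_j-v_0)\succeq\lambda+\eta\mathbf 1.\tag{1}$$
A chart is *valid* if $|h_j\theta_j-a_j|\le2$ for all $j$. A valid chart thus records only the first few significant bits of each weight.

**The shared counter.** While operating a chart, the scheduler keeps the following, for $\ell,j=1,\dots,n$:

- integer digits $R_\ell$ with $|R_\ell|<\rho_\ell:=h_\ell/h_{\ell-1}$;
- bits $o_\ell$;
- integer credits $V_j$ with $|V_j|\le B_j:=\lceil C_1\ln(4\kappa/(\eta h_j))\rceil$.

The *owner* of digit $\ell$ is the least $j\ge\ell$ with $o_j=1$. A digit without an owner stays zero. Whenever $|R_\ell|$ reaches $\rho_\ell$, the digit *carries*: its sign is added to $V_\ell$ if $o_\ell=1$ and to $R_{\ell+1}$ otherwise, and the digit is reset to zero. The *account* of weight $j$ is
$$G_j=h_jV_j+\sum_{\ell\text{ owned by }j}h_{\ell-1}R_\ell .$$
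Carries do not change any account.

One constant $M\ge1$ serves for all samples below. The large constants $C_0,C_1,m_0$ are chosen in the proof.

> **Algorithm 2 (counter sharing).**
>
> **Search.** For $m=m_0,m_0+1,\dots$, go through the charts of level $m$. For each, test the $2n$ functions $\theta_j-(a_j-1)/h_j$ and $(a_j+1)/h_j-\theta_j$, with $L=C_0m2^m$. Accept the first chart that passes all its tests. Serve nothing meanwhile.
>
> **Operate.** Set all digits, bits and credits to zero. In each slot:
>
> 1. Let $X_j=(a_j+3)/h_j$ if $V_j>0$, and $X_j=(a_j-3)/h_j$ otherwise. Use $v_j$ with probability $X_j$ for $j\ge1$, and $v_0$ with the remaining probability.
> 2. If digit 1 has an owner $J$, add a sample of $\theta_J$ to $R_1$.
> 3. For each $j$, decrease $V_j$ by one with probability $2^{-j}X_j/(Mh_j)$.
> 4. Draw $d\in\{0,\dots,n\}$ with $\Pr(d\ge\ell)=h_\ell^{-2}$. For $\ell=1,\dots,d$ in order, round $R_\ell$ randomly to an adjacent multiple of $\rho_\ell$, preserving its mean, and carry. Then redraw $o_1,\dots,o_d$ as fair bits.
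> 5. For each $j$ with $|G_j|>B_jh_j$, set $V_j=\mathrm{sign}(G_j)B_j$ and clear the digits that $j$ owns.
> 6. With probability $\eta^6$, restart the search.

**Theorem 3.** *For every network, the constants in Algorithm 2 can be chosen so that the following hold.*

*(a) For every arrival law with $\varepsilon(\lambda)>0$, each queue has mean backlog at most $C/\varepsilon(\lambda)$. In particular, the algorithm, which has countably many states, is throughput optimal.*

*(b) Given $\varepsilon\in(0,\frac12]$, the search can be capped at a finite level so that the scheduler has at most $C\varepsilon^{-1}\log^{2n}(1/\varepsilon)$ states, and the bound in (a) still holds for all $\lambda\in(1-\varepsilon)\Lambda$.*

For a fixed network satisfying Assumption 1, stability and order-optimal backlog therefore need the same memory to first order: $(1+o(1))\log(1/\varepsilon)$ bits. Both algorithms read at most one arrival bit per slot. Neither solves an optimization problem or decomposes a rate online.

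The results have three limitations.

(i) We count the writable state kept between slots. We do not count random bits, packet buffers, or the read-only description of the scheduler. The triangulation and the constant $C$ can be very large in $n$.

(ii) The backlog bounds are long-run averages, and they assume static connectivity and i.i.d. arrivals.

(iii) We do not know whether Theorem 3(b) needs a logarithmic factor.

## VI. Applications

### A. Cross-bar switches

An $N\times N$ cross-bar has $N^2$ queues, and its schedules are the matchings. Its scheduler needs far less than one bit per queue when $N$ is large and $\varepsilon$ is fixed.

**Theorem 4.** *For $N\ge3$ and $0<\varepsilon\le\frac12$,*
$$\log K(\varepsilon)=\Theta\big(N\log N+\log(1/\varepsilon)\big).$$
*Moreover, $O(N\log(N/\varepsilon))$ bits suffice for mean backlog $(N/\varepsilon)^{O(1)}$ throughout $(1-\varepsilon)\Lambda$. All implied constants are absolute.*

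When $1/\varepsilon$ is polynomial in $N$, the optimal order of memory is thus compatible with polynomial backlog.

### B. Conflict graphs

Now let $\mathcal S$ be the independent sets of a graph. Call a graph a *windmill* if it has a hub adjacent to all other vertices, and removing the hub leaves a disjoint union of cliques. The cliques may have different sizes, and there may be none.

**Theorem 5.** *If every component of the conflict graph is a windmill, then a single finite queue-blind scheduler is throughput optimal. For every other conflict graph,*
$$c\,\varepsilon^{-1/3}\le K(\varepsilon)\le C\varepsilon^{-1},$$
*so $\Theta(\log(1/\varepsilon))$ bits are necessary and sufficient as $\varepsilon\to0$.*

## VII. Conclusions

A queue-blind scheduler has to produce the right rate, but it does not have to hold that rate in memory. In the model studied here, the memory cost of approaching capacity is, to first order, at most that of one counter of range $1/\varepsilon$. This remains true when order-optimal backlog is required, and the cost is unavoidable under Assumption 1. Natural next questions are the memory needed under time-varying connectivity, and the exact growth of $K(\varepsilon)$ when Assumption 1 fails.

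## References

[1] P. Promponas, V. Valls, K. Nikolakakis, D. Kalogerias, and L. Tassiulas, "Throughput-optimal scheduling via rate learning," arXiv:2409.09198, 2024.

[2] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, 1992.

[3] A. Eryilmaz and R. Srikant, "Asymptotically tight steady-state queue length bounds implied by drift conditions," *Queueing Systems*, 2012.

[4] K. Xu and Y. Zhong, "Information and memory in dynamic resource allocation," *Operations Research*, 2020; arXiv:1904.08365.

[5] D. Gamarnik, J. N. Tsitsiklis, and M. Zubeldia, "Stability, memory, and messaging trade-offs in heterogeneous service systems," *Math. Oper. Res.*, 2022.

[6] M. E. Hellman and T. M. Cover, "Learning with finite memory," *Ann. Math. Statist.*, 1970.

[7] F. T. Leighton and R. L. Rivest, "Estimating a probability using finite memory," *IEEE Trans. Inf. Theory*, 1986.

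[8] T. Berg, O. Ordentlich, and O. Shayevitz, "Statistical inference with limited memory: A survey," arXiv:2312.15225.

[9] R. Niazadeh, R. Paes Leme, and J. Schneider, "Combinatorial Bernoulli factories: Matchings, flows and other polytopes," *STOC*, 2021; arXiv:2011.03865.

[10] S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh, "Bernoulli factories and black-box reductions in mechanism design," *STOC*, 2017.

[11] Ş. Nacu and Y. Peres, "Fast simulation of new coins from old," *Ann. Appl. Probab.*, 2005.

[12] R. Morris, "Counting large numbers of events in small registers," *Commun. ACM*, 1978.

[13] R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan, "Dependent rounding and its applications to approximation algorithms," *J. ACM*, 2006.

[14] V. Anantharam and P. Tsoucas, "A proof of the Markov chain tree theorem," *Statist. Probab. Lett.*, 1989.

[15] E. S. Wolk, "The comparability graph of a tree," *Proc. Amer. Math. Soc.*, 1962.

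## Appendix

### A. Proof of Proposition 1

Let $W_1=q_1$ and $W_{k+1}=[W_k+D_k]^+$. Over any interval of slots, the sums of $Z$ and of $D$ differ by at most $2H$. Unrolling the two recursions therefore gives $q_k\le W_k+2H$. Also,
$$\mathbf E[W_{k+1}^2]\le\mathbf E[W_k^2]-2\delta\,\mathbf E[W_k]+\nu .$$
Summing over $k$ bounds the long-run average of $\mathbf E[W_k]$ by $\nu/(2\delta)$. ∎

### B. Proof of Lemma 1

Let $r=(1-\vartheta)/(1+\vartheta)$ and $s=\max\{r,1/r\}\ge e^{2|\vartheta|}$. By the gambler's ruin formula, the test succeeds with probability $1/(1+r^L)$. This gives (a).

For $\vartheta\ne0$, the same formula gives
$$p(\vartheta)=\frac{1+\vartheta}2\cdot\frac{1-r}{1-r^L}=\frac{\vartheta}{1-r^L}=\vartheta^++\frac{|\vartheta|}{s^L-1}.$$
Since $s^L-1\ge2L|\vartheta|$ and $p(0)=1/(2L)$, part (b) follows.

If $\vartheta\ge0$, the squared distance of the counter from $-L$ grows by at least one per step in expectation. It never exceeds $4L^2$. If $\vartheta<0$, use the distance from $L$. So the mean remaining duration is at most $4L^2$ from every position. By the Markov property, the second moment is at most $2(4L^2)^2$. ∎

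### C. Proof of Proposition 2

We have $\mu_I\in\Lambda_I$, so $\langle w,\mu_I\rangle\le\langle w,x\rangle$. Therefore
$$\sum_{i\in I}w_i\big(\mu_i-(1-\varepsilon)x_i\big)\le\varepsilon\langle w,x\rangle .$$
All terms on the left are nonnegative, which proves the first claim. For a scheduler that stores a rate, balls of radius $C\varepsilon$ around its restricted mean schedules must then cover $P$. Comparing volumes in $\mathrm{aff}(P)$ proves the second claim. ∎

### D. Proof of Lemma 2

An arrival vector $a\in\{0,1\}^I$ has probability $e^{\langle a,y\rangle}/\prod_i(1+e^{y_i})>0$. Hence the possible transitions do not depend on $y$.

The Markov chain tree theorem [14] describes the stationary law of a finite irreducible chain. The probability of a state $u$ is proportional to the sum, over spanning trees directed toward $u$, of the product of the transition probabilities on the tree.

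Apply this to the chosen class. All trees have the same number of edges, at most $K-1$, so the normalizing factors cancel. If $g\ge0$ is the function being averaged, then
$$f(y)=\frac{\sum_{u,\alpha}g(u)\,c_{u,\alpha}e^{\langle\alpha,y\rangle}}{\sum_{u,\alpha}c_{u,\alpha}e^{\langle\alpha,y\rangle}},\qquad\alpha\in\{0,\dots,K-1\}^I,\quad c_{u,\alpha}\ge0 .$$
Regard this as an expectation over $(u,\alpha)$, and put $T=\langle\alpha,v\rangle$. Differentiating gives
$$\partial_vf=\mathbf E\big[g\,(T-\mathbf ET)\big],\qquad\partial_v^2f=\mathbf E\big[g\,((T-\mathbf ET)^2-\mathrm{Var}\,T)\big].$$
Both bounds follow, because $T$ ranges over an interval of length at most $K\|v\|_1$. ∎

### E. Proof of Theorem 1

Each simplex has volume at least $1/n!$, so there are at most $n!$ simplices. By Cramer's rule, the coefficients of $\beta_{\sigma,j}$ have absolute value at most $n!$. We may therefore take
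$$M=2(n+2)\,n!,\qquad L=\big\lceil2^{n+2}\,n\,(n+1)!\,M/\varepsilon\big\rceil .$$
The state consists of the current schedule, the pair $(\sigma,j)$, the stage of the round, and the counter. This gives $(2n)^{O(n)}/\varepsilon$ states. From any state, a successful round with any given pair can follow, so there is one recurrent class.

Let $y=\lambda+\frac\varepsilon n\mathbf 1$. It lies in $\Lambda$ because $\frac1n\mathbf 1\in\Lambda$. Put $\vartheta_{\sigma,j}=\beta_{\sigma,j}(y)/M$, and let $w_\sigma$ be the probability that all tests of $\sigma$ succeed. Rounds are i.i.d., and the time for which a schedule is held is independent of that schedule. Hence
$$\mu=\frac1Z\sum_{\sigma,j}w_\sigma\,p(\vartheta_{\sigma,j})\,v_{\sigma,j},\qquad Z=\sum_{\sigma,j}w_\sigma\,p(\vartheta_{\sigma,j}).$$
Applying Lemma 1 to a simplex that contains $y$ gives $Z\ge2^{-(n+1)}/M$.

Every simplex satisfies $\sum_j\vartheta_{\sigma,j}(v_{\sigma,j}-y)=0$. Thus
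$$Z(\mu-y)=\sum_{\sigma,j}w_\sigma\big(p(\vartheta_{\sigma,j})-\vartheta_{\sigma,j}\big)(v_{\sigma,j}-y).$$
Consider one scalar coefficient on the right, and write $\vartheta=\vartheta_{\sigma,j}$. The coefficient is nonnegative. It is at most $1/(2L)$ if $\vartheta\ge0$, and at most $|\vartheta|e^{-2L|\vartheta|}+1/(2L)\le1/L$ if $\vartheta<0$. There are at most $(n+1)!$ terms, so
$$\|\mu-y\|_\infty\le\frac{2^{n+1}M\,(n+1)!}{L}\le\frac{\varepsilon}{2n}.$$
Therefore $\mu_i>\lambda_i$ for every $i$, and (F1) applies. ∎

### F. Proof of Theorem 2

Let $P\subseteq\Lambda_I$ be as in Assumption 1, and let $z$ lie in its relative interior. A coordinate that equals $0$ or $1$ at $z$ is constant on $\mathrm{aff}(P)$. Remove from $I$ the coordinates with $z_i=0$.

Choose $z'\in(\mathrm{aff}(P)\cap[0,1]^n)\setminus P$. The segment from $z$ to $z'$ leaves $P$ at a point $x^\circ$ strictly between its endpoints. Hence $0<x_i^\circ<1$ whenever $0<z_i<1$.

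Points of the segment beyond $x^\circ$ lie outside $\Lambda_I$. One of the inequalities defining $\Lambda_I$ therefore gives an affine function $u\ge0$ on $\Lambda_I$ with $u(x^\circ)=0<u(z)$.

Consider independent arrivals with rates
$$\lambda(t)=(1-\varepsilon)\big(x^\circ+t(z-x^\circ)\big),\qquad0\le t\le1 .$$
Take a stabilizing scheduler with $K$ states, and fix a reachable recurrent class. Let $f(t)=u(\mu_I)$, where $\mu$ is the service rate under $\lambda(t)$. This is the stationary mean of a nonnegative function of the state. By (F2) and Proposition 2,
$$|f(t)-t\,u(z)|\le C'\varepsilon$$
for some constant $C'$. For small $\varepsilon$, put $t_1=3C'\varepsilon/u(z)\le1$. Then $f(0)\le C'\varepsilon$ and $f(t_1)\ge2C'\varepsilon$.

Between $\lambda(0)$ and $\lambda(t_1)$, the coordinates with $z_i=1$ do not move. The others move by $O(\varepsilon)$ inside a fixed compact subinterval of $(0,1)$. So the logits move by $O(\varepsilon)$, and Lemma 2 gives $f(t_1)\le e^{CK\varepsilon}f(0)$. Hence $CK\varepsilon\ge\ln2$. Larger $\varepsilon$ are covered by decreasing $c$. ∎

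### G. Proof of Theorem 3

Until Step 6, write $\varepsilon=\varepsilon(\lambda)$, and set
$$m^*=\max\big\{m_0,\ \lceil\log(2n(n+1)/\varepsilon)\rceil\big\},\qquad\zeta=2^{-m^*}.$$
Call a chart *good* if it is valid and has level at most $m^*$. Constants do not depend on $m_0$ until it is fixed in Step 5.

**Step 1: suitable charts exist.** Let $m\ge m^*$. Then $\lambda+(n+1)\eta\mathbf 1\in\Lambda$. Choose a simplex containing this point, and let $v_0$ have the largest barycentric coordinate. Then
$$\theta_j\ge\eta,\qquad\sum_{j=1}^n\theta_j\le1-\frac1{n+1}+n\eta\le1-\frac1{2(n+1)} .$$
Order the other vertices by decreasing $\theta_j$. Let $h_j$ be the power of two with $\kappa\le h_j\theta_j<2\kappa$, and let $a_j$ be an integer nearest to $h_j\theta_j$. Since
$$\sum_j\frac{a_j+3}{h_j}\le\Big(1+\frac{3.5}\kappa\Big)\sum_j\theta_j\le1,$$
this is a chart. All its tested functions are at least $1/(2h_n)\ge\eta/(4\kappa)$. In contrast, every invalid chart has a tested function below $-\eta/(2\kappa)$.

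For a valid chart, the left side of (1) is a convex combination of schedules. So $(1+\eta)\lambda\in\Lambda$, which gives $\eta\le2\varepsilon$. It follows that every good chart has
$$\zeta\le\eta\le8n(n+1)\,\zeta.\tag{2}$$
(If $m^*=m_0$, then simply $\eta=\zeta$.)

**Step 2: the time to find a good chart.** Say that level $m$ *errs* if it accepts an invalid chart, or if $m\ge m^*$ and it accepts none. By Step 1 and Lemma 1(a), we can choose $C_0$ so that level $m$, once reached, errs with probability at most $2^{-14m}$.

An *attempt* is one search, together with the operation of the accepted chart if that chart is not good. Attempts are i.i.d. Each finds a good chart with probability at least $1-\sum_m2^{-14m}\ge\frac12$. We bound the duration of an attempt using three facts.

- By Lemma 1(c), searching level $m$ takes time with $L^2$ norm at most $Cm^{n+2}4^m$.
- Operating a chart of level $m$ takes time with $L^2$ norm at most $2\cdot2^{6m}$.
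- Operating an invalid chart of level $m$, and reaching a level $m>m^*$, each have probability at most $2^{-14(m-1)}$.

By Minkowski's inequality, the duration of an attempt has $L^2$ norm at most
$$C\sum_{m\le m^*}m^{n+2}4^m+C\sum_{m\ge1}2^{-7m}\big(m^{n+2}4^m+2^{6m}\big)\le C\zeta^{-5/2}.$$
Let $Y$ be the number of slots from a restart until a good chart is in operation. The $r$-th attempt is needed with probability at most $2^{1-r}$, independently of its own duration. Hence
$$\mathbf E[Y^2]\le C\zeta^{-5}.\tag{3}$$

**Step 3: sharing adds bounded variance.** Fix a valid chart and an index $j$, and write $h=h_j$. In Steps 3 and 4, expectations are conditional on the state at the start of a slot, and we ignore restarts. "Lines" refer to the Operate phase.

Only empty digits change owner. So lines 2–4 change $G_j$ only through the sample, the decrement, and the rounding errors. The rounding error of digit $\ell\le j$ has mean zero and size at most $h_\ell$, and it occurs with probability at most $h_\ell^{-2}$. The decrement has size $h$ and probability at most $Ch^{-2}$. The change in $G_j$ therefore has size at most $Ch$, second moment at most $C$, and mean
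$$\big(\mathbb 1_{\{J=j\}}\theta_j-2^{-j}X_j\big)/M .$$

We next remove the dependence on $J$. Put $\omega_\ell=2o_\ell-1$ and $\omega_T=\prod_{\ell\in T}\omega_\ell$. There are signs $c_T=\pm1$ such that
$$\mathbb 1_{\{J=j\}}=2^{-j}(1+\omega_j)\prod_{\ell<j}(1-\omega_\ell)=2^{-j}+2^{-j}\sum_{\emptyset\ne T\subseteq\{1,\dots,j\}}c_T\,\omega_T .$$
Line 4 replaces $\omega_T$ by a fair sign with probability $h_{\min T}^{-2}$, and otherwise leaves it unchanged. Define
$$g_j=2^{-j}\sum_{T\neq\emptyset}c_T\,h_{\min T}^2\,\omega_T .$$
Then $|g_j|\le h^2$. Its increment has mean $2^{-j}-\mathbb 1_{\{J=j\}}$ and $L^2$ norm at most $2h$.

Set $x_j=2^j(MG_j+\theta_jg_j)$, and let $\Delta$ be its change in lines 2–4. Validity gives $0<\theta_j\le(2\kappa+2)/h$. Also $|G_j-hV_j|<h$. So there is a constant $b$, independent of $C_1$, such that
$$\mathbf E[\Delta]=\theta_j-X_j,\qquad|\Delta|\le bh,\qquad\mathbf E[\Delta^2]\le b,\tag{4}$$
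and such that $x_j$ is within $bh$ of both $2^jMG_j$ and $2^jMhV_j$. By validity and line 1, we have $|\mathbf E[\Delta]|\le5/h$ and
$$x_j<-bh\ \Rightarrow\ \mathbf E[\Delta]\ge1/h,\qquad x_j>bh\ \Rightarrow\ \mathbf E[\Delta]\le-1/h.\tag{5}$$

**Step 4: truncation costs little.** Take $C_1$ large enough that $B_j\ge2b$, and put $\bar x=(2^jMB_j-b)h>0$.

Line 5 projects $G_j$ onto $[-B_jh,B_jh]$, which keeps $|V_j|\le B_j$. The projection moves $G_j$ by no more than lines 2–4 did. So the full increment of $x_j$ still has second moment at most $C$. When the projection acts, it moves $x_j$ downward within $[\bar x,\infty)$ or upward within $(-\infty,-\bar x]$.

Define
$$\Phi_j(x)=x+\psi(x),\qquad\psi(x)=bh\,e^{-(x+\bar x)/(bh)} .$$
The function $\Phi_j$ decreases to the left of $-\bar x$ and increases to the right. Hence line 5 increases neither $\Phi_j(x_j)$ nor $\Phi_j(-x_j)$.

For lines 2–4, use (4) and the inequality $e^{-t}\le1-t+t^2$ for $|t|\le1$:
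$$\mathbf E[\psi(x_j+\Delta)]-\psi(x_j)\le e^{-(x_j+\bar x)/(bh)}\big(1/h-\mathbf E[\Delta]\big).$$
If $x_j<-bh$, the right side is nonpositive by (5). Otherwise it is at most
$$\frac6h\,e^{2-B_j/b}\le\frac{6e^2}h\Big(\frac{\eta h}{4\kappa}\Big)^{C_1/b}\le\frac\eta{4n}.$$
The last inequality holds for large $C_1$, because $\eta h/(4\kappa)\le\frac12$. The same argument applies to $-x_j$. With a prime denoting the next slot, we obtain for $s=\pm1$
$$\mathbf E[\Phi_j(sx_j')]-\Phi_j(sx_j)\le s(\theta_j-X_j)+\frac\eta{4n}.\tag{6}$$

At the start of a slot, $|x_j|\le\bar x+2bh$. On this range $|\Phi_j'|\le e^2$, so the increments in (6) have second moment at most $C$. On the same range,
$$|\Phi_j|\le CB_jh\le C/\eta,$$
because $h\ln(4\kappa/(\eta h))\le4\kappa/\eta$.

Now fix a queue $i$. Put $s_j=v_0^i-v_j^i\in\{0,\pm1\}$ and $\Gamma=\sum_{j:s_j\ne0}\Phi_j(s_jx_j)$. By (1),
$$\mathbf E[A^i-S^i]\le-\eta-\sum_js_j(\theta_j-X_j).$$
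Adding (6) gives
$$\mathbf E[A^i-S^i+\Gamma'-\Gamma]\le-\tfrac34\eta,\qquad\mathbf E[(A^i-S^i+\Gamma'-\Gamma)^2]\le C,\qquad|\Gamma|\le C/\eta.\tag{7}$$

**Step 5: restarts.** Call a slot good if a good chart is in operation. Let $q_k$ and $\Gamma_k$ be the backlog of queue $i$ and the value of $\Gamma$ at the start of the $k$-th good slot. A backlog grows by at most one per slot. So $\mathbf E[q_1^2]<\infty$, and
$$q_{k+1}\le\big[q_k+A^i-S^i+(Y+1)\mathbb 1_{\{\text{restart}\}}\big]^+,$$
where $Y$ is independent of the past.

By (2), a restart has probability at most $C\zeta^6$, and it changes $\Gamma$ by at most $C/\zeta$. By (3), restarts thus add at most $C\zeta^{7/2}$ to the drift in (7), and they leave the second moment bounded.

Since $\zeta\le2^{-m_0}$, we can now fix $m_0$ so that the total drift is at most $-\zeta/2$. Proposition 1 then bounds the long-run average of $\mathbf E[q_k]$ by $C/\zeta\le C/\varepsilon$.

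The expected sum of the backlogs in the slots strictly between good slots $k$ and $k+1$ is at most
$$C\zeta^6\,\mathbf E\big[Y(q_k+1+Y)\big]\le C\big(\mathbf E[q_k]+1\big).$$
The first $T$ slots are covered by the period before the first good slot, the first $T$ good slots, and the gaps after them. The initial period contributes a finite expected amount. This proves (a).

**Step 6: the number of states.** Given a design gap $\varepsilon$, cap the search at
$$\bar m=\max\big\{m_0,\ \lceil\log(2n(n+1)/\varepsilon)\rceil\big\},$$
and restart if level $\bar m$ accepts nothing. For $\lambda\in(1-\varepsilon)\Lambda$ we have $m^*\le\bar m$. The cap only shortens attempts that have already failed, so Steps 1–5 still apply.

Searching level $m$ uses at most $Cm^n\cdot m2^m$ states. When operating at level $m$:

- the chart and the bits take at most $Cm^n$ values;
- the credits take $\prod_j(2B_j+1)\le Cm^n$ values;
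- the digits take at most $\prod_\ell2\rho_\ell=2^nh_n\le C2^m$ values.

Summing over $m\le\bar m$ gives at most $C\bar m^{2n}2^{\bar m}$ states, which proves (b). ∎

### H. Proof of Theorem 4

**Lower bound.** Apply the proof of Theorem 2 to the four flows of Example 1. This gives $K(\varepsilon)\ge c/\varepsilon$, with $c$ independent of $N$.

Next take $\lambda=\pi/2$ for a permutation matrix $\pi$. By (F2), some state has a mean schedule $x$ with $\langle\pi,x\rangle\ge N/2$. Then $\pi$ uses at least $t=\lceil N/3\rceil$ entries with $x_{ij}\ge\frac14$. Each row of $x$ has at most four such entries. One state therefore accounts for at most $\binom Nt4^t(N-t)!$ permutations, and so $K(\varepsilon)\ge t!/4^t$.

Finally $K(\varepsilon)\ge2$, since a single state would need $x_{ij}\ge\frac12$ for all $i,j$. These three bounds together give the lower bound.

**Upper bound.** We use the following identity [9, Proposition 3.5]. For a doubly stochastic matrix $x$ and a permutation $\pi$, let
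$$W_\pi(x)=\prod_ux_{u,\pi(u)}\sum_T\prod_{(u,v)\in T}x_{u,\pi(v)},$$
where $T$ ranges over the spanning trees on the index set directed toward index 1. Then $\sum_\pi W_\pi(x)(\pi-x)=0$.

Put $y_{ij}=\lambda_{ij}+\varepsilon/(2N)$. Let $r$ and $r'$ be the vectors of row and column slacks of $y$; their entries are at least $\varepsilon/2$. The matrix
$$x=\begin{pmatrix}y&\mathrm{diag}(r)\\ \mathrm{diag}(r')&y^{\mathsf T}\end{pmatrix}$$
is doubly stochastic. Its nonzero entries are affine in $\lambda$ and at least $\varepsilon/(2N)$. Its diagonal is positive and its support is strongly connected, so $W_{\mathrm{id}}(x)>0$.

In each round, pick $\pi$ and $T$ uniformly and run a coin for each of the $4N-1$ factors. A structural zero fails at once. If all coins succeed, the upper-left block of $\pi$ becomes the current schedule. As for Algorithm 1, there is one recurrent class.

Take $M=4N^2$ and $L=\lceil128N^5/\varepsilon^2\rceil$. By Lemma 1(b), each success probability lies between $x_{uv}/M$ and $(1+\varepsilon/(32N^2))\,x_{uv}/M$. So $\pi$ is adopted with probability proportional to $W_\pi(x)$ times a factor in $[1,1+\varepsilon/(4N)]$. The identity now gives
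$$\mu_{ij}\ge\frac{y_{ij}}{1+\varepsilon/(4N)}>\lambda_{ij},$$
and (F1) applies. The scheduler has $N^{O(N)}L$ states.

**Polynomial backlog.** Let $\gamma=1/\lceil4N/\varepsilon\rceil$. A *pass* visits the $N^2$ queues in turn and counts the arrivals of each for $\lceil\gamma^{-2}\ln(2N^2/\gamma)\rceil$ slots. Let $\tau$ be the length of a pass. Let $x_{ij}$ be the empirical rate, rounded up to a multiple of $\gamma$, plus $2\gamma$. By Hoeffding's inequality, with probability at least $1-\gamma/2$,
$$\lambda_{ij}+\gamma\le x_{ij}\le\lambda_{ij}+4\gamma\quad\text{for all }i,j .$$
In that event $x\in\Lambda$.

The scheduler does not store $x$. It keeps a weighted forest on the $2N$ ports, empty at the start of the pass, and inserts edge $(i,j)$ with weight $x_{ij}$ when this is computed. If a cycle forms, it adds $\pm\gamma$ alternately around the cycle, with a fair sign, and repeats until some edge vanishes (cf. [13]). This preserves the total weight at each port and the expected weight of each edge.

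At the end of the pass, if all port totals are at most one, the forest is a point of $\Lambda$. Schedules are then drawn with that mean throughout the next pass. Otherwise the scheduler idles for that pass. Two forests and the counters take $O(N\log(N/\varepsilon))$ bits.

The service rate satisfies $\mu_{ij}\ge(1-\gamma/2)(\lambda_{ij}+\gamma)\ge\lambda_{ij}+\gamma/2$. Passes are i.i.d., so the sum
$$\Gamma_k=-\sum_{t\ge k}\mathbf E\big[S_t^{ij}-\mu_{ij}\mid U_k\big]$$
has at most $2\tau$ nonzero terms. Proposition 1 applies with $\delta=\gamma/2$, $H=2\tau$ and $\nu=(4\tau+1)^2$. The resulting bound is polynomial in $N/\varepsilon$. ∎

### I. Proof of Theorem 5

**Windmills.** Treat each component separately, and let $r$ be its hub. In slot $k$, serve the hub exactly when $A_{k-1}^r=1$. The hub's backlog is then bounded.

In the other slots, serve one member of each clique $\mathcal C$, indicated by a pointer. To obtain the pointer for slot $k$, pick $i\in\mathcal C$ uniformly and move the pointer there if $A_{k-2}^i=1$. This requires storing only the pointers and the last arrival vector.

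Suppose that $\lambda(\mathcal C)=\sum_{i\in\mathcal C}\lambda_i>0$. The pointer has stationary law $\lambda_i/\lambda(\mathcal C)$ and is independent of $A_{k-1}$. A positive gap gives $\lambda_r+\lambda(\mathcal C)<1$. Hence
$$\mu_i=(1-\lambda_r)\,\lambda_i/\lambda(\mathcal C)>\lambda_i\qquad\text{whenever }\lambda_i>0 .$$
Apply (F1) to the chain formed by this pointer and the last arrival vector. Queues of rate zero never grow.

**The other graphs.** A connected graph with no induced four-vertex path or four-cycle has a hub [15]. Indeed, let $r$ have maximum degree, and suppose that $r,u,w$ is an induced path. Every other neighbor of $r$ must then be adjacent to $u$, which gives $\deg u>\deg r$.

Suppose the graph also has no induced *diamond*, that is, no $K_4$ with one edge removed. Then deleting the hub leaves no induced three-vertex path, so the graph is a windmill.

We may set all other rates to zero. It therefore suffices to prove the lower bound for the path, the four-cycle, and the diamond. Theorem 2 handles the path, and Theorem 1 gives the upper bound. Below, arrivals are independent across queues, $\varepsilon$ is small, and we fix a reachable recurrent class of a stabilizing scheduler with $K$ states.

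**The four-cycle.** Number the vertices cyclically. Let $f(\lambda)$ be the stationary probability of serving 1 or 3. By (F2),
$$\max(\lambda_1,\lambda_3)\le f\le1-\max(\lambda_2,\lambda_4)\qquad\text{on }(1-\varepsilon)\Lambda .$$
By Lemma 2, the Hessian of $f$ with respect to $\lambda$ is $O(K^2)$ near $\lambda^\circ=\frac{1-\varepsilon}2\mathbf 1$.

Let $t=6\varepsilon$. Lowering one coordinate of $\lambda^\circ$ by $t$ changes $f$ by at most $\varepsilon$. Hence $t\,|\partial_if(\lambda^\circ)|\le\varepsilon+CK^2t^2$ for each $i$. Moving from $\lambda^\circ$ by $t(1,-1,1,-1)$ raises $f$ by at least $t-\varepsilon$. Taylor's formula therefore gives $t-\varepsilon\le4\varepsilon+CK^2t^2$, and so $K\ge c\,\varepsilon^{-1/2}$.

**The diamond.** Let 3 and 4 be the nonadjacent vertices, and let $f$ be the stationary probability of serving at least one of them. On $(1-\varepsilon)\Lambda$,
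$$\max(\lambda_3,\lambda_4)\le f\le1-\lambda_1-\lambda_2 .$$
Put $\delta=a/K$ and $\tau=a/K^2$ for a small absolute constant $a$. Suppose, for a contradiction, that $\varepsilon\le\delta\tau/10$.

Let $q(t)$ be the rate whose logit exceeds that of $\delta$ by $t$. Then $\delta\tau/2\le q(\tau)-\delta\le2\delta\tau$. For $|t|\le\tau$, let $F(t)$ be the value of $f$ at
$$\big(\tfrac12-\varepsilon-q(\tau),\ \tfrac12,\ q(t),\ q(-t)\big)\in(1-\varepsilon)\Lambda .$$
We have $F(t)\le3\delta$ and $F(\pm\tau)\ge\delta+\delta\tau/2$.

At the rates $(\frac12-\varepsilon-\delta,\frac12,\delta,\delta)$ we have $f\le\delta+\varepsilon$. These rates differ from those defining $F(0)$ in one logit, by at most $10\delta\tau$. For small $a$, Lemma 2 gives
$$F(0)\le(\delta+\varepsilon)e^{10a\tau}\le\delta+\delta\tau/4 .$$
Therefore $F(\tau)+F(-\tau)-2F(0)\ge\delta\tau/2$.

On the other hand, the second bound of Lemma 2 limits this difference to $\tau^2\cdot4K^2\cdot3\delta=12a\,\delta\tau$. For $a<1/24$ this is a contradiction. Hence $\varepsilon>a^2/(10K^3)$, that is, $K\ge c\,\varepsilon^{-1/3}$. ∎
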